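\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Optimal convergence radii of Newton's method for monotone generalized equations under conditions on the symmetric part of the derivative}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Newton's method for $F(x)+T(x)\ni0$ in a Hilbert space, with $T$ maximal monotone, when only the symmetric part of $F'$ is controlled. If the symmetric part satisfies a majorant condition with majorant function $f$, the optimal convergence radius is the root of $f'(\rho)=-2/3$. We also find the exact worst-case error of one step. Theorems that control all of $F'$ give no positive radius valid for this whole class. If the symmetric part has normalized Lipschitz constant $K$, the largest ball on which this hypothesis guarantees convergence has radius $2/(\sqrt{19}\,K)$, in place of the classical $2/(3K)$. Both results rest on sharp pointwise inequalities of Korn type.
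\end{abstract}

\section{Introduction}

Let $H$ be a real Hilbert space, $\Omega\subseteq H$ an open set, $F:\Omega\to H$ a continuously differentiable function and $T:H\rightrightarrows H$ a maximal monotone operator. Nonlinear equations, complementarity problems and variational inequalities can all be written as
\begin{equation}\label{eq:ge}
F(x)+T(x)\ni0 .
\end{equation}
Newton's method for \eqref{eq:ge}, studied by Josephy \cite{Josephy} and Uko \cite{Uko}, linearizes $F$ and keeps $T$:
\begin{equation}\label{eq:newton}
F(x_k)+F'(x_k)(x_{k+1}-x_k)+T(x_{k+1})\ni0,\qquad k=0,1,\ldots.
\end{equation}

For $T=0$ and a derivative with normalized Lipschitz constant $K$, the optimal convergence radius is $2/(3K)$; see Traub and Wo\'zniakowski \cite{TW}. Wang \cite{Wang} and Ferreira \cite{F09,F11} found the optimal radius when the variation of $F'$ along rays from the solution $x^*$ is bounded by that of a scalar function $f'$. Silva \cite{Silva} carried this majorant analysis over to \eqref{eq:ge}, and Ferreira and Silva \cite{FS} to strongly regular generalized equations.

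Two different objects appear in the hypothesis of \cite{Silva},
\begin{equation}\label{eq:old}
\|\widehat{F'(x^*)}^{-1}\|\,\|F'(x)-F'(x^*+\tau(x-x^*))\|\le f'(\|x-x^*\|)-f'(\tau\|x-x^*\|).
\end{equation}
Nondegeneracy is measured by the symmetric part $\widehat{F'}=(F'+F'^*)/2$, and nonlinearity by the whole of $F'$. The same holds for the analyses of Newton's method in the metric of the symmetric part in \cite[Chapter 7]{NN} and, recently, in \cite{AW}. However, the solvability of the subproblems and the uniqueness of $x^*$ use only $\widehat{F'}$. We therefore ask: \emph{does a convergence radius survive if \eqref{eq:old} is required only of $\widehat{F'}$, and what is its optimal value?}

The new hypothesis does not imply the old one with a larger constant, because Korn's inequality fails in the supremum norm; see Remark~\ref{rem:weak}. Nevertheless, we prove that a Newton step from distance $t$ ends within distance $2t(1+f'(t))/|f'(t)|$ of $x^*$. The resulting radius is the root of $f'(\rho)=-2/3$. For every majorant that is twice continuously differentiable away from $0$, the error bound is exact and cycles of period four occur at every distance beyond $\rho$.

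We then assume that $\widehat{F'}$ is Lipschitz in all directions, and not only along rays. If this holds on a ball about $x^*$ of radius at most $2/(\sqrt{19}\,K)$, the method converges from every point of that ball. For any larger ball the statement is false.

The first result uses the net of logarithmic spirals from Michell's theory of optimal trusses \cite{Michell}. Spirals are also extremal in John's problem on rotation and strain \cite{John,GM}. The second uses points of the disc with diameter $[x,x^*]$, and not only the segment, an idea familiar from the extension of $C^{1,1}$ jets \cite{Wells,LeGruyer}. Dimension-free Korn inequalities in $L^p$, $1<p<\infty$, are given in \cite{Cassese}. We know of no earlier determination of either radius.

Section~\ref{sec:pre} fixes notation. Section~\ref{sec:main} states the majorant theorem; its ingredients are in Section~\ref{sec:basic} and its proof in Section~\ref{sec:proof}. Section~\ref{sec:special} treats the H\"older and Lipschitz conditions.

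\section{Preliminaries}\label{sec:pre}

We assume $\dim H\ge2$, since $\widehat{F'}=F'$ on the line. Open and closed balls are written $B(x,t)$ and $B[x,t]$. For a bounded operator $A$ we put $\widehat A=(A+A^*)/2$, so that $\langle Ah,h\rangle=\langle\widehat Ah,h\rangle$. If $\widehat A$ is positive and invertible, the spectral theorem gives
\begin{equation}\label{eq:coer}
\langle Ah,h\rangle\ge\|h\|^2/\|\widehat A^{-1}\|,\qquad h\in H.
\end{equation}
The following fact is standard; compare \cite{Uko}.

\begin{lemma}\label{l:solve}
Let $T$ be maximal monotone and let $A$ be bounded, with $\langle Ah,h\rangle\ge c\|h\|^2$ for some $c>0$ and all $h$. For each $v\in H$, the inclusion $0\in v+Ay+T(y)$ has exactly one solution.
\end{lemma}
\begin{proof}
By Minty's theorem \cite{Minty}, $(I+sT)^{-1}$ is everywhere defined and nonexpansive for $s>0$. The solutions are the fixed points of $y\mapsto(I+sT)^{-1}(y-sAy-sv)$. This map is a contraction for small $s$, as $\|I-sA\|^2\le1-2sc+s^2\|A\|^2$.
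\end{proof}

Our estimates reduce to two dimensions. If $\Pi$ is the orthogonal projection onto a plane $H_0\subseteq H$, the derivative of $\Pi G|_{H_0}$ has symmetric part $\Pi\widehat{G'}|_{H_0}$. Hence bounds for $\widehat{G'}$ and its increments pass to $\Pi G|_{H_0}$.

We identify a plane with $\mathbb C$, where $\langle z,w\rangle=\re(z\bar w)$. A real linear map has the form $h\mapsto Ah+b\bar h$ with $A,b\in\mathbb C$. Its symmetric part is $h\mapsto ah+b\bar h$ with $a=\re A$, and has norm $|a|+|b|$. If $G(z)=z(U+iV)$, where $U,V$ are real functions of the polar coordinates of $z=se^{i\theta}$, then in the frame $(e^{i\theta},ie^{i\theta})$
\begin{equation}\label{eq:polar}
G'(z)=\begin{pmatrix}U+sU_s&U_\theta-V\\ V+sV_s&U+V_\theta\end{pmatrix}.
\end{equation}
In particular, the twist $G(z)=i\phi(|z|)z$ satisfies $\|\widehat{G'(z)}\|=s|\phi'(s)|/2$.

\section{Local analysis of Newton's method}\label{sec:main}

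We write $S(x):=\widehat{F'(x)}$. In the following theorem no bound is imposed on the skew part of $F'$.

\begin{theorem}\label{th:main}
Let $\Omega\subseteq H$ be open, $F:\Omega\to H$ continuously differentiable and $T:H\rightrightarrows H$ maximal monotone. Let $x^*\in\Omega$ solve \eqref{eq:ge}, with $S(x^*)$ positive and invertible. Let $0<R\le\infty$ and $\kappa:=\sup\{t\in[0,R):B(x^*,t)\subset\Omega\}$. Suppose that $f:[0,R)\to\mathbb R$ is continuously differentiable, that
\begin{equation}\label{eq:maj}
\|S(x^*)^{-1}\|\,\|S(x)-S(x^*+\tau(x-x^*))\|\le f'(\|x-x^*\|)-f'(\tau\|x-x^*\|)
\end{equation}
for all $\tau\in[0,1]$ and $x\in B(x^*,\kappa)$, and that
\begin{itemize}
\item[\bf h1)] $f(0)=0$ and $f'(0)=-1$;
\item[\bf h2)] $f'$ is strictly increasing.
\end{itemize}
Put $\nu:=\sup\{t\in[0,R):f'(t)<0\}$, $\sigma:=\sup\{t\in(0,\kappa):f(t)<0\}$ and
\[
\rho:=\sup\{t\in[0,R):f'(t)<-2/3\},\qquad r:=\min\{\kappa,\rho\},\qquad
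n_f(t):=\frac{2t\,(1+f'(t))}{|f'(t)|}\quad(0\le t<\nu).
\]
Take $x_0\in B(x^*,r)\setminus\{x^*\}$, $t_0=\|x_0-x^*\|$ and $t_{k+1}=n_f(t_k)$. Then $\{t_k\}$ decreases strictly to $0$, and $t_{k+1}/t_k\to0$. The sequence \eqref{eq:newton} is well defined, stays in $B(x^*,r)$ and converges to $x^*$, with
\begin{equation}\label{eq:rate}
\|x_{k+1}-x^*\|\le n_f(\|x_k-x^*\|)\le t_{k+1},\qquad k=0,1,\ldots.
\end{equation}
There is no other solution of \eqref{eq:ge} in $B(x^*,\sigma)$.

If $f$ is twice continuously differentiable on $(0,R)$, then $n_f$ and $\rho$ are optimal. More precisely, among the problems that satisfy \eqref{eq:maj} with $\Omega=H=\mathbb R^2$, $F$ smooth, $F'(x^*)=I$ and $T$ linear and skew:
\begin{itemize}
\item[\rm(i)] for each $t\in(0,\nu)$, the supremum of $\|x_1-x^*\|$ subject to $\|x_0-x^*\|=t$ equals $n_f(t)$;
\item[\rm(ii)] for each $t\in(\rho,R)$, some problem has a Newton cycle of period four on the circle $\|x-x^*\|=t$.
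\end{itemize}
\end{theorem}

\begin{remark}
By \eqref{eq:rate}, the convergence is $Q$-superlinear. If $f'$ is convex, as in \cite{Silva}, then $n_f(t)/t^2$ is increasing, and so $\|x_{k+1}-x^*\|\le[t_{k+1}/t_k^2]\,\|x_k-x^*\|^2$. Moving a linear skew $T$ into $F$ changes neither $S$ nor the iterates. Hence $n_f$ and $\rho$ are also optimal for equations $F(x)=0$.
\end{remark}

\begin{remark}\label{rem:weak}
When \eqref{eq:old} holds with the same $f$, the radius in \cite{Silva} is the larger one. But for every $\varepsilon>0$ there is a smooth $F:\mathbb C\to\mathbb C$, with $F(0)=0$ and $F'(0)=I$, for which Theorem~\ref{th:main} gives the radius $1/3$, while every majorant in the sense of \eqref{eq:old} has $\nu\le2\varepsilon$.

We use the logarithmic twist, the usual counterexample to Korn's inequality in $L^\infty$. For small $\lambda>0$ there is a smooth $\phi$ with $\phi=2$ on $[0,\lambda]$, $\phi=0$ on $[1,\infty)$ and $|s\phi'(s)|\le\varepsilon$. Fix an integer $J>2/\lambda$. For small $d<\varepsilon/2$, the discs of radius $d$ about the points $z_j=(\varepsilon+j\lambda d)e^{2\pi ij/J}$, $0\le j\le\varepsilon/(\lambda d)$, are disjoint. Put
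\[
E(z)=\sum_j i\phi(|z-z_j|/d)(z-z_j),\qquad F(z)=z+\int_0^1E(\tau z)\tau^{-2}\,d\tau .
\]
The radial derivative of $F'$ is $E'(z)/|z|$, and $\|\widehat{E'(z)}\|\le|z|$. So \eqref{eq:maj} holds with $f(t)=t^2/2-t$. On the other hand, each circle $|z|=s\in[\varepsilon,2\varepsilon]$ contains a point where $\|E'\|=2$. A majorant for \eqref{eq:old} with $R>2\varepsilon$ therefore has $f''(s)\ge2/s$ almost everywhere on this interval, whence $f'(2\varepsilon)\ge2\ln2-1>0$.
\end{remark}

In the rest of this section the hypotheses of Theorem~\ref{th:main} are in force, and $\mu:=1/\|S(x^*)^{-1}\|$.

\subsection{Basic results}\label{sec:basic}

The main task is to bound the linearization error
\[
E_F(x,y):=F(y)-F(x)-F'(x)(y-x)
\]
in terms of $S$. Along a segment, $S$ determines only the component of this error parallel to the segment. To recover the other components we integrate along spirals.

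\begin{lemma}\label{l:spiral}
Let $G$ be a continuously differentiable map from a neighborhood of $B[0,t]\subset H$ to $H$, with $G(0)=0$ and $G'(0)=0$. Suppose that $\|\widehat{G'(z)}\|\le m(\|z\|)$ on $B[0,t]$, where $m$ is continuous and $m(0)=0$. Then
\[
\|G(x)\|\le2t\int_0^t\frac{m(s)}s\,ds\qquad\text{whenever }\|x\|=t.
\]
\end{lemma}
\begin{proof}
Projecting onto a plane that contains $x$ and $G(x)$, we may assume $H=\mathbb C$. Let $M(s)$ be the maximum of $|\langle G(z),(1\pm i)z\rangle|/s^2$ over $|z|=s$ and both signs. Then $M$ is continuous on $(0,t]$ and tends to $0$ at $0$. The vectors $(1\pm i)z$ are orthogonal and have length $\sqrt2\,s$, so $|G(z)|\le sM(s)$ for $|z|=s$.

The spirals $z(s)=se^{i(\theta\pm\ln s)}$ satisfy $z'=(1\pm i)z/s$ and $z''=-(1\mp i)z/s^2$. Therefore
\[
\Big|\frac d{ds}\langle G(z),z'\rangle\Big|=\big|\langle\widehat{G'(z)}z',z'\rangle+\langle G(z),z''\rangle\big|\le2m(s)+M(s).
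\]
Every nonzero point lies on a spiral of each sign. Integrating from $0$, we obtain
\[
sM(s)\le Y(s):=\int_0^s\big(2m(u)+M(u)\big)\,du .
\]
Thus $(Y/s)'=(2m+M)/s-Y/s^2\le2m/s$. Since $Y(s)/s\to0$ as $s\to0$, it follows that $M(t)\le Y(t)/t\le2\int_0^tm(s)s^{-1}ds$.
\end{proof}

Applied to $F$ minus its affine part, this lemma would produce an integral that may diverge. We apply it instead to the difference between $F$ and a dilate of $F$.

\begin{lemma}\label{l:error}
If $t=\|x-x^*\|<\kappa$, then $\|E_F(x,x^*)\|\le2\mu t\,(1+f'(t))$.
\end{lemma}
\begin{proof}
Assume $t>0$ and let $\omega=1+f'$. For $\tau\in(0,1)$ define
\[
G_\tau(z)=F(x^*+z)-F(x^*)-\tau^{-1}\big[F(x^*+\tau z)-F(x^*)\big].
\]
Then $G_\tau(0)=0$ and $G_\tau'(z)=F'(x^*+z)-F'(x^*+\tau z)$. By \eqref{eq:maj}, Lemma~\ref{l:spiral} applies with $m(s)=\mu[\omega(s)-\omega(\tau s)]$. For $0<\varepsilon<t$,
\[
\int_\varepsilon^t\frac{\omega(s)-\omega(\tau s)}s\,ds=\int_{\tau t}^t\frac{\omega(s)}s\,ds-\int_{\tau\varepsilon}^\varepsilon\frac{\omega(s)}s\,ds\le\omega(t)\ln\frac1\tau .
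\]
Hence $\|G_\tau(x-x^*)\|\le2\mu t\,\omega(t)\ln(1/\tau)$. As $\tau\to1$, the quotient $G_\tau(x-x^*)/(1-\tau)$ tends to $E_F(x,x^*)$, and the claim follows.
\end{proof}

Next we pass from the linearization error to the Newton step, by the monotonicity argument of \cite{Uko,Silva}. From \eqref{eq:coer} and \eqref{eq:maj} with $\tau=0$,
\begin{equation}\label{eq:lower}
\langle S(x)h,h\rangle\ge-\mu f'(\|x-x^*\|)\,\|h\|^2,\qquad x\in B(x^*,\kappa),\ h\in H.
\end{equation}

\begin{lemma}\label{l:step}
Let $t=\|x-x^*\|<\min\{\kappa,\nu\}$. There is exactly one $y$ with $0\in F(x)+F'(x)(y-x)+T(y)$. It satisfies
\begin{equation}\label{eq:mono}
\langle S(x)(y-x^*),y-x^*\rangle\le\langle E_F(x,x^*),y-x^*\rangle
\end{equation}
and $\|y-x^*\|\le n_f(t)$.
\end{lemma}
\begin{proof}
Since $f'(t)<0$, existence and uniqueness follow from \eqref{eq:lower} and Lemma~\ref{l:solve}. The elements $-F(x)-F'(x)(y-x)\in T(y)$ and $-F(x^*)\in T(x^*)$ differ by $E_F(x,x^*)-F'(x)(y-x^*)$, so the monotonicity of $T$ gives \eqref{eq:mono}. By \eqref{eq:lower}, $\mu|f'(t)|\,\|y-x^*\|\le\|E_F(x,x^*)\|$. Now use Lemma~\ref{l:error}.
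\end{proof}

\begin{lemma}\label{l:unique}
The only solution of \eqref{eq:ge} in $B(x^*,\sigma)$ is $x^*$.
\end{lemma}
\begin{proof}
By convexity, $f<0$ on $(0,\sigma)$. If $y$ were a solution with $t=\|y-x^*\|\in(0,\sigma)$, monotonicity and \eqref{eq:lower} would give
\[
0\ge\langle F(y)-F(x^*),y-x^*\rangle\ge-\mu t^2\int_0^1f'(\tau t)\,d\tau=-\mu tf(t)>0 .\qedhere
\]
\end{proof}

For optimality, Lemma~\ref{l:error} and \eqref{eq:lower} must be almost attained together. The first asks for $S-I$ to be a shear, and the second for it to be a compression orthogonal to the ray. We use a shear on most of the plane and a compression in four thin sectors.

\begin{lemma}\label{l:sharp}
Let $f$ be twice continuously differentiable on $(0,R)$. Take $0<t<R$ and $0<c<\min\{1,1+f'(t)\}$. There are a smooth $F:\mathbb C\to\mathbb C$, equal to the identity near $x^*=0$ and satisfying \eqref{eq:maj}, and a linear skew $T$, such that the Newton step from each $x\in\{t,it,-t,-it\}$ is unique and equals $2icx/(1-c)$.
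\end{lemma}
\begin{proof}
Since $\int_0^tf''>c$, there is a smooth nondecreasing $g$ on $[0,\infty)$ with $g(0)=0$ and $g(t)=c$, such that $g'$ has compact support $Q\subset(0,t)$ and $g'<f''$ on $Q$. Put $\varphi(s)=2\int_0^sg(u)u^{-1}du$.

Let $c_n$ be the mean value of $\cos^{2n}2\theta$, so that $\varepsilon_n:=c_n/(1-c_n)\to0$. Define $\chi$ by $\chi(0)=0$ and $\chi'(\theta)=(\cos^{2n}2\theta-c_n)/(1-c_n)$. It has period $\pi/2$, and
\[
\chi'(0)=1,\qquad-\varepsilon_n\le\chi'\le1,\qquad|\chi|\le\pi\varepsilon_n/2 .
\]
For $z=se^{i\theta}$ set
\[
F(z)=z\,\big[1-2g(s)\chi(\theta)+i\big(\varphi(s)-g(s)\chi(\theta)\big)\big],\qquad T(z)=-i\,(\varphi(t)+2c)\,z .
\]
By \eqref{eq:polar},
\[
S(z)=I+g(s)\begin{pmatrix}0&1-\chi'\\1-\chi'&-\chi'\end{pmatrix}-\chi\,C(s),\qquad
C(s)=\begin{pmatrix}2g+2sg'&sg'/2\\ sg'/2&2g\end{pmatrix}.
\]
The frame is constant on rays, so $\|\partial_sS\|\le(1+2\varepsilon_n)g'(s)+\frac\pi2\varepsilon_n\|C'(s)\|$. The right side vanishes outside $Q$, and for large $n$ it is at most $f''$ on $Q$. Integration along rays gives \eqref{eq:maj}.

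At each of the four points $x$ we have $\chi=0$, $\chi'=1$ and $g=c$. Thus $F(x)+T(x)=(1-2ic)x$, and $F'(x)+T=\operatorname{diag}(1,1-c)$ in the polar frame. The Newton step is $x-\big(1-2ic/(1-c)\big)x$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}\label{sec:proof}

\begin{proof}
By {\bf h1} and {\bf h2}, the quotient $n_f(t)/t$ is positive and increasing on $(0,\nu)$, and tends to $0$ at $0$. It is less than $1$ exactly when $f'(t)<-2/3$. Hence $0<t_{k+1}\le(t_1/t_0)t_k$ with $t_1/t_0<1$, which proves the statements on $\{t_k\}$. Since $n_f$ is increasing, induction with Lemma~\ref{l:step} shows that $\{x_k\}$ is well defined and satisfies \eqref{eq:rate}. Uniqueness is Lemma~\ref{l:unique}.

For (i), let $c$ increase to $1+f'(t)$ in Lemma~\ref{l:sharp}. For (ii), we have $1+f'(t)>1/3$, so we may take $c=1/3$. The sequence starting at $x_0=t$ is then $x_k=i^kt$.
\end{proof}

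\section{Some special cases}\label{sec:special}

In this section $F$, $T$, $x^*$ and $\mu$ are as above, except that \eqref{eq:maj} is replaced by the stated conditions, and $\kappa:=\sup\{t>0:B(x^*,t)\subset\Omega\}$.

\subsection{Under H\"older-type condition}

Taking $f(t)=Kt^{p+1}/(p+1)-t$ in Theorem~\ref{th:main} gives the following result.

\begin{corollary}\label{c:holder}
Let $K>0$ and $0<p\le1$. Suppose that
\[
\|S(x^*)^{-1}\|\,\|S(x)-S(x^*+\tau(x-x^*))\|\le K(1-\tau^p)\|x-x^*\|^p
\]
for $\tau\in[0,1]$ and $x\in B(x^*,\kappa)$. If $\|x_0-x^*\|<\min\{\kappa,(3K)^{-1/p}\}$, then \eqref{eq:newton} is well defined and converges to $x^*$, with
\[
\|x_{k+1}-x^*\|\le\frac{2K\|x_k-x^*\|^{p+1}}{1-K\|x_k-x^*\|^p}.
\]
Neither this bound nor the radius $(3K)^{-1/p}$ can be improved.
\end{corollary}

When the same condition is imposed on $F'$, the optimal radius for equations is $[(p+1)/((2p+1)K)]^{1/p}$; see \cite{F11}. Thus for $p=1$, giving up all control of the skew part costs exactly a factor of two.

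\subsection{Under Lipschitz-type condition}

In the classical theory, the radial and the full Lipschitz conditions have the same optimal radius. For the symmetric part they do not. Suppose that $S$ is Lipschitz with normalized constant $K$. For smooth $F$, a classical identity of linear elasticity,
\[
\langle F''[u,v],w\rangle=\langle S'[u]v,w\rangle+\langle S'[v]u,w\rangle-\langle S'[w]u,v\rangle,
\]
shows that $F'$ is Lipschitz with normalized constant $3K$. The estimates of \cite{Silva} then give the radius $2/(9K)$, or $2/(5K)$ when combined with \eqref{eq:lower}. The exact value is larger.

\begin{theorem}\label{th:lip}
Suppose that, for some $K>0$,
\begin{equation}\label{eq:lip}
\|S(x^*)^{-1}\|\,\|S(x)-S(y)\|\le K\|x-y\|,\qquad x,y\in B(x^*,\kappa).
\end{equation}
Let $r:=\min\{\kappa,2/(\sqrt{19}\,K)\}$, $x_0\in B(x^*,r)\setminus\{x^*\}$ and
\[
t_0=\|x_0-x^*\|,\qquad t_{k+1}=\frac{3Kt_k^2}{2-(\sqrt{19}-3)Kt_k}.
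\]
Then $\{t_k\}$ decreases strictly to $0$. The sequence \eqref{eq:newton} is well defined, stays in $B(x^*,r)$ and converges to $x^*$, with
\[
\|x_{k+1}-x^*\|\le[t_{k+1}/t_k^2]\,\|x_k-x^*\|^2\le t_{k+1},\qquad k=0,1,\ldots.
\]
The number $2/(\sqrt{19}\,K)$ in the definition of $r$ and the asymptotic constant $3K/2$ are optimal. More precisely, among the problems that satisfy \eqref{eq:lip} with $H=\mathbb R^2$, $F$ a quadratic polynomial, $F'(x^*)=I$ and $T$ linear and skew:
\begin{itemize}
\item[\rm(i)] for each finite $\kappa>2/(\sqrt{19}\,K)$, there is one with $\Omega=B(x^*,\kappa)$ and a point $x_0\in\Omega$ for which $x_1\notin\overline\Omega$, so that the method breaks down;
\item[\rm(ii)] for each $t\in(0,1/K)$, there is one with $\|x_0-x^*\|=t$ and $\|x_1-x^*\|\ge3Kt^2/2$.
\end{itemize}
\end{theorem}

The proof rests on the following planar inequality.

\begin{lemma}\label{l:19}
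Let $|z_0|=1$ and let $D\subset\mathbb C$ be the closed disc with diameter $[0,z_0]$. Let $G$ be a continuously differentiable map from a neighborhood of $D$ to $\mathbb C$. Suppose that $G(0)=0$, $G'(0)=0$ and $\widehat{G'}$ is $1$-Lipschitz. Then, for every unit vector $w$,
\[
\langle G(z_0),w\rangle\le\frac32,\qquad
\Lambda(w):=\langle G(z_0)+G'(z_0)w,w\rangle\le\frac{\sqrt{19}}2 .
\]
\end{lemma}
\begin{proof}
By mollifying $G$ and subtracting its affine part at $0$, we may assume that $G$ is smooth. Differentiating $\langle\widehat{G'}v,v\rangle$ gives
\begin{equation}\label{eq:second}
|\langle G''(z)[u,v],v\rangle|\le|u|\,|v|^2 .
\end{equation}
Since $G''$ is symmetric and $G'(z)h=\int_0^1G''(sz)[h,z]\,ds$, it follows that
\begin{equation}\label{eq:adj}
\langle G'(z)h,z\rangle\le|h|\,|z|^2,\qquad z\in D.
\end{equation}
Let $\delta\in[0,\pi]$ be the angle between $z_0$ and $w$, and put $c=\cos\delta$.

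\medskip\noindent
\emph{Step 1: $\delta\le\pi/6$ or $\delta\ge\pi/2$.} With $G''$ evaluated at $(1-s)z_0$, Taylor's formula reads
\[
G(z_0)=\int_0^1s\,G''[z_0,z_0]\,ds,\qquad G'(z_0)w=\int_0^1G''[z_0,w]\,ds .
\]
Write $w=cz_0+n$ with $n\perp z_0$. Then
\[
\langle G''[z_0,z_0],w\rangle=\langle G''[cz_0-n,z_0],z_0\rangle+\big(\langle G''[z_0,z_0],n\rangle+\langle G''[z_0,n],z_0\rangle\big).
\]
The first term is at most $1$. The bracket is the derivative of $2\langle\widehat{G'}z_0,n\rangle$ in the direction $z_0$, so it is at most $2\sin\delta$. Hence $\langle G(z_0),w\rangle\le\frac12+\sin\delta$ for every $\delta$. This proves the first assertion, and gives $\Lambda(w)\le2$ for $\delta\le\pi/6$.

If $\delta\ge\pi/2$, then $v=w+sz_0$ satisfies $|v|^2\le1+s^2$. By \eqref{eq:second},
\begin{equation}\label{eq:obtuse}
\Lambda(w)=\int_0^1\langle G''[z_0,v],v-sz_0\rangle\,ds\le\int_0^1\big(1+s^2+s\sqrt{1+s^2}\big)\,ds=1+\frac{2\sqrt2}3<1.943 .
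\end{equation}

\medskip\noindent
\emph{Step 2: $\pi/6<\delta\le3\pi/8$.} Define $L=L(\delta)>0$ and $\psi\in(0,\pi/2)$ by
\begin{equation}\label{eq:P}
Le^{i\psi}=1+e^{i\delta}-\tfrac12e^{-2i\delta}=\big(\tfrac32+c-c^2\big)+i(1+c)\sin\delta .
\end{equation}
Then
\begin{equation}\label{eq:L}
L^2=\tfrac{13}4+5c-2c^2-4c^3=\tfrac{19}4-(2c-1)^2\big(c+\tfrac32\big)\le\tfrac{19}4 .
\end{equation}
We show that $\Lambda(w)\le L$ by comparing $G$ with $G_0(z)=|z|^2-z^2/2$ along a circular arc.

Put $\beta=\delta-\psi$, $m=2\delta+\psi$ and $\theta_0=\delta+\psi$. From \eqref{eq:P},
\[
L\sin\beta=\big(\tfrac32-2c^2\big)\sin\delta,\qquad
Le^{im}=-(2c+1)\big(\tfrac32-2c^2\big)+i(4c^2+2c-1)\sin\delta .
\]
As $3/8<c<\sqrt3/2$, we get $\beta>0$ and $\pi/2<m<\pi$. Multiplying \eqref{eq:P} by $e^{-i\psi}$ gives
\begin{equation}\label{eq:phase}
\cos\psi+\cos\beta-\tfrac12\cos m=L,\qquad2\sin\psi-\sin m=2\sin\beta .
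\end{equation}
In particular $\beta<\psi$, that is, $\beta<\delta/2<\psi$.

Choose orthonormal coordinates in which $w=e^{i\psi}$ and $z_0=e^{i\theta_0}$. For $\theta_0\le\theta\le2\delta=\theta_0+\beta$, let
\[
\ell(\theta)=\frac{\sin(2\delta-\theta)}{\sin\beta},\qquad\gamma(\theta)=\ell(\theta)e^{i\theta},\qquad u(\theta)=e^{2i(\theta-\delta)} .
\]
The arc $\gamma$ runs from $z_0$ to $0$. It lies in $D$, because $0\le\ell\le\cos(\theta-\theta_0)$. Moreover $\gamma'=-u/\sin\beta$ and $u(\theta_0)=w^2$. Let $\eta=0$ if $\delta\le\pi/3$ and $\eta=1$ otherwise, and define the weights
\[
k(\theta)=\frac{2\sin\psi-\sin(2\theta-\psi)}{2\sin\beta},\qquad
\alpha(\theta)=1-\frac{\cos m+\eta\sin m}{\sin\beta}\,(\theta-\theta_0).
\]
By \eqref{eq:phase}, $k(\theta_0)=\alpha(\theta_0)=1$. We claim that on $[\theta_0,2\delta]$
\begin{equation}\label{eq:weights}
1\le\alpha\le k,\qquad|\cos\theta+\eta\sin\theta|\le1 .
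\end{equation}

To prove the claim, put $\varepsilon=\pi-m=\beta+\pi-3\delta\in(0,\pi/2)$ and $\xi=2(\theta-\theta_0)\in[0,2\beta]$. Then
\begin{equation}\label{eq:diff}
2(k-\alpha)\sin\beta=(1-\cos\xi+\eta\xi)\sin\varepsilon-(\xi-\sin\xi)\cos\varepsilon .
\end{equation}
Suppose $\delta\le\pi/3$. Then $\alpha\ge1$ because $\cos m<0$. The right side of \eqref{eq:diff} vanishes at $\xi=0$. Its derivative is $\cos(\xi-\varepsilon)-\cos\varepsilon$, which is nonnegative because $\xi\le2\beta\le2\varepsilon$. So \eqref{eq:weights} holds.

Suppose $\delta>\pi/3$. Then $\pi/2<3\delta/2<\theta<\pi$, which gives the second part of \eqref{eq:weights}. Also $\varepsilon<\beta<\pi/4$, which gives $\alpha\ge1$. Since $3/8<c<1/2$ and $(1+c)\sin\delta\le3\sqrt3/4$, formula \eqref{eq:P} yields $\tan\psi\le(3\sqrt3/4)/(111/64)<3/4$. Hence $\tan\varepsilon\ge\tan(\pi/4-\psi)>1/7$. By \eqref{eq:diff} and $2\beta<\delta$, it remains to check that
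\[
J(\xi):=1-\cos\xi+7\sin\xi-6\xi\ge0\qquad\text{on }[0,3\pi/8].
\]
On this interval $J'$ is concave and $J'(0)>0$, so $J$ attains its minimum at an endpoint. We have $J(0)=0$ and $J(3\pi/8)=0.0158\ldots>0$. This proves \eqref{eq:weights}.

Now write $G'(z)h=Ah+b\bar h$ and $a=\re A$. Let a dot denote the derivative in the direction $u$. At $z=\gamma(\theta)$, the Lipschitz condition and \eqref{eq:adj} with $h=e^{2i\theta}$ give
\begin{equation}\label{eq:three}
|\dot a|+|\dot b|\le1,\qquad\re\big(Ae^{i\theta}+be^{-3i\theta}\big)\le\ell,\qquad|a|+|b|\le\ell .
\end{equation}
Along the arc consider
\[
\Phi(\theta)=\re(G\bar w)+\alpha a+k\re(b\bar u).
\]
It satisfies $\Phi(\theta_0)=\Lambda(w)$ and $\Phi(2\delta)=0$. We have $\bar u'=-2i\bar u$ and $\bar w-(k'-2ik)\sin\beta=e^{i\psi}(1+e^{-2i\theta})$. With $\zeta=2\theta-m$, differentiation therefore gives
\[
-\Phi'\sin\beta=\alpha\dot a+k\re(\dot b\bar u)+\re\big(Ae^{i\zeta}+be^{-i\zeta}(1+e^{-2i\theta})\big)+(\cos m+\eta\sin m)\,a .
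\]
Insert the identities
\[
e^{i\zeta}\sin\theta=e^{i\theta}\sin\zeta+\sin(m-\theta),\qquad
e^{-i\zeta}(1+e^{-2i\theta})\sin\theta=e^{-3i\theta}\sin\zeta+e^{-i\theta}\sin m .
\]
The result is
\begin{align*}
-\Phi'\sin\beta={}&\big[\alpha\dot a+k\re(\dot b\bar u)\big]+\frac{\sin\zeta}{\sin\theta}\,\re\big(Ae^{i\theta}+be^{-3i\theta}\big)\\
&+\frac{\sin m}{\sin\theta}\big[(\cos\theta+\eta\sin\theta)\,a+\re(be^{-i\theta})\big].
\end{align*}
The angles $\theta$, $m$ and $\zeta\in[\psi,2\delta-\psi]$ all lie in $(0,\pi)$. So \eqref{eq:weights} and \eqref{eq:three} imply
\begin{equation}\label{eq:calib}
-\Phi'\sin\beta\le k+\ell\,\frac{\sin\zeta+\sin m}{\sin\theta}.
\end{equation}
For $G_0$ we have $A=\bar z-z$, $a=0$, $b=z$ and $\dot b=u$, and \eqref{eq:calib} is an equality. Integrating \eqref{eq:calib} and using \eqref{eq:phase}, we conclude that
\[
\Lambda(w)\le\re\big(G_0(z_0)\bar w+z_0\bar w^2\big)=\cos\psi-\tfrac12\cos m+\cos\beta=L .
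\]

\medskip\noindent
\emph{Step 3: the remaining angles.} Suppose that the maximum of $\Lambda$ over all unit vectors exceeds $\sqrt{19}/2>2.179$. Choose coordinates in which $z_0=1$ and the maximum is attained at $e^{i\delta_*}$ with $\delta_*\in[0,\pi]$. By Steps 1 and 2, $3\pi/8<\delta_*<\pi/2$. With $a,b$ evaluated at $z_0$, put
\[
h(\delta)=3+\Lambda(e^{i\delta})=3+a+\re\big(G(z_0)e^{-i\delta}+be^{-2i\delta}\big).
\]
Then $h''+h=3+a-3\re(be^{-2i\delta})\ge0$, because $|a|+|b|\le1$. Since $h'(\delta_*)=0$, for $|\delta-\delta_*|\le\pi$ we have
\[
h(\delta)-h(\delta_*)\cos(\delta-\delta_*)=\int_{\delta_*}^\delta\sin(\delta-s)\,(h''+h)(s)\,ds\ge0 .
\]
As $\pi/8<0.393$, either $\delta_*-3\pi/8\le0.093$ or $\pi/2-\delta_*\le0.3$. In the first case $h(3\pi/8)>5.179\,(1-0.093^2/2)>5.156$. This contradicts Step 2, since \eqref{eq:L} gives $L(3\pi/8)^2<4.647<2.156^2$. In the second case $h(\pi/2)>5.179\,(1-0.3^2/2)>4.945$, which contradicts \eqref{eq:obtuse}.
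\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lip}]
Condition \eqref{eq:lip} implies \eqref{eq:maj} with $f(t)=Kt^2/2-t$, for which $\nu=1/K$. Let $0<t=\|x-x^*\|<r$. Lemma~\ref{l:step} provides a unique Newton step $y$ from $x$. Write $y-x^*=\lambda tw$ with $\lambda\ge0$ and $\|w\|=1$, and put $z_0=(x^*-x)/t$. Let $\Pi$ be the orthogonal projection onto a plane containing $z_0$ and $w$. On this plane define
\[
G(z)=\frac{\Pi E_F(x,x+tz)}{\mu Kt^2}.
\]
Since $x+tD\subset B[x^*,t]$, Lemma~\ref{l:19} applies to $G$. Put $X=\langle G(z_0),w\rangle$, $Y=\langle G'(z_0)w,w\rangle$ and $C=\sqrt{19}/2$. Then $X\le3/2$, $X+Y\le C$ and $Y\le1$. Moreover,
\[
\langle S(x)w,w\rangle=\langle S(x^*)w,w\rangle-\mu KtY\ge\mu(1-KtY).
\]
If $\lambda>0$, inequality \eqref{eq:mono} therefore gives $\lambda\le Kt\,(X+\lambda Y)$.

For $\lambda\ge1$ we would have $X+\lambda Y\le C+\lambda-1\le\lambda C$, and so $KtC\ge1$, contrary to $t<r$. Thus $\lambda<1$, and
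\[
X+\lambda Y=(1-\lambda)X+\lambda(X+Y)\le\tfrac32+\lambda\big(C-\tfrac32\big).
\]
Solving for $\lambda$, we obtain
\[
\|y-x^*\|\le\frac{3Kt^2}{2-(\sqrt{19}-3)Kt},
\]
which also holds if $\lambda=0$. The right side divided by $t^2$ is increasing in $t$. Divided by $t$, it is increasing and equals $1$ at $t=2/(\sqrt{19}\,K)$. The convergence statements now follow by induction, as in Section~\ref{sec:proof}.

For optimality, rescale so that $K=1$. Given $\lambda>0$ and $\delta\in\{\pi/3,\pi/2\}$, put
\[
\Delta=1+\lambda e^{i\delta}-\tfrac12e^{-2i\delta},\qquad p=\bar\Delta/|\Delta|,\qquad t=\lambda/|\Delta|,\qquad Q(z)=p|z|^2-\tfrac12\bar pz^2 .
\]
Here $|\Delta|^2=\lambda^2+2\lambda+7/4$ if $\delta=\pi/3$, and $|\Delta|^2=\lambda^2+9/4$ if $\delta=\pi/2$. In both cases $t<1$. The map $F(z)=z+Q(z)$ has $S(z)h=h+pz\bar h$, so it satisfies \eqref{eq:lip} on all of $\mathbb C$ with $x^*=0$.

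Let $x_0=-te^{i\delta}$ and $y=\lambda t$. Since $Q$ is quadratic,
\[
F(x_0)+F'(x_0)(y-x_0)=y+Q(y)-Q(y-x_0).
\]
Using $\re Q(v)=\re\big(p(|v|^2-\bar v^2/2)\big)$, we find that the real part of this number is $\lambda t-t^2\re(p\Delta)=0$. So the number equals $iqy$ for some real $q$. With $T(z)=-iqz$ the Newton step is $x_1=y$, and it is unique because $t<1$.

For $\delta=\pi/2$, $t$ takes every value in $(0,1)$, and $|x_1|=|\Delta|t^2\ge3t^2/2$. This is (ii). For $\delta=\pi/3$, $|x_1|=\lambda t$ increases strictly from $2/\sqrt{19}$ to $\infty$ as $\lambda$ runs over $[1,\infty)$. Hence $|x_1|=\kappa$ for some $\lambda>1$, and there $|x_0|<\kappa$. A slightly larger $\lambda$ gives $|x_0|<\kappa<|x_1|$, which is (i).
\end{proof}

\begin{remark}
Theorem~\ref{th:lip} determines the largest ball on which \eqref{eq:lip}, assumed on that ball, guarantees convergence. If \eqref{eq:lip} is assumed on all of $H$, the same examples show that a larger ball need not be invariant. An iterate that leaves the ball may then return, however, and we do not determine the radius of eventual convergence under this stronger assumption.

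That radius is still smaller than the classical $2/(3K)$. Take $F(z)=z+pz|z|$ with $p=(-1+2\sqrt3\,i)/4$, so that $a=1-3|z|/8$ and $b=pz^2/(2|z|)$. In a unit direction with radial component $v$, the derivative of $S$ has norm $\frac38|v|+\frac{\sqrt{13}}4(1-\frac34v^2)^{1/2}$. This is at most $1$ by the Cauchy--Schwarz inequality, so \eqref{eq:lip} holds on $\mathbb C$ with $K=1$. For $|x|=t$ and $y=e^{2\pi i/3}x$,
\[
F(x)+F'(x)(y-x)=\big[1+tp\,(7+3\sqrt3\,i)/4\big]\,y ,
\]
and the bracket has real part $1-25t/16$. A suitable linear skew $T$ thus produces a cycle of period three at distance $16/25<2/3$.
\end{remark}

\end{document}
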